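# A Short Proof of the Toscani–Fourier and Wasserstein Comparison: Global Control, Topological Equivalence, and Sharp Reverse Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier discrepancies are easier to evaluate than Wasserstein distances, so it matters how much transport geometry they retain. For the Toscani–Fourier distance $\mathrm T_{s,p}$, Mohammadi (2026) proved a global Hölder bound by $W_p$, the failure of every global converse, topological equivalence on bounded-support and uniform-moment classes, and explicit reverse moduli on bounded support. We derive this whole comparison from two short estimates. The first is Minkowski's inequality applied to a coupling. The second is Hölder's inequality with three factors, applied to a smoothed Lipschitz function. The proof uses no compactness, weak convergence, or Hausdorff–Young inequality. It also gives the optimal global constant, Hölder moduli on moment classes for every $p$, and the optimal reverse exponent on bounded support for every $p$ when $d\ge2$.

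## 1. Introduction

Two probability measures can be compared by the cost of transporting one to the other, or by the difference of their characteristic functions. The first quantity reflects the geometry of $\mathbb R^d$. The second can be estimated by sample averages. Replacing one by the other requires inequalities in both directions.

Supremum-type Fourier metrics entered kinetic theory with Gabetta et al. (1995). Integral versions appear in Baringhaus and Grübel (1997) and Auricchio et al. (2020). Mohammadi (2026) compared the integral family $\mathrm T_{s,p}$ with Wasserstein distances for all $1\le p<\infty$. We take this comparison, which is spread over several statements there, as the main theorem of that paper. We know of no other proof for general $p$.

The existing proof treats each conclusion separately. The upper bound comes from splitting frequencies at a radius depending on the measures. Topological equivalence uses weak-* compactness, identification of limits, Arzelà–Ascoli, and the characterization of $W_p$-convergence by moments. The first reverse modulus uses a low- and high-frequency estimate, with a separate case for $p=1$. The second uses Hausdorff–Young. A modulus on moment classes is obtained only at $p=2$, by importing a theorem of Modeste and Dombry (2024).

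Our ingredients have classical precedents. The identity $\mathrm T_{s,p}(\delta_x,\delta_y)=\kappa|x-y|^{s-d/p}$ is the Fourier embedding of a snowflaked metric, going back to Schoenberg (1937) at $p=2$. See Mendel and Naor (2004) for an $L^p$ version. Bounding a kernel discrepancy by averaging over a coupling is also known (Sriperumbudur et al., 2010; Vayer and Gribonval, 2023). We use that argument in $L^p$.

For the reverse direction, smoothing followed by Plancherel's identity is the method of Bobkov and Ledoux (2021). The closest argument to ours is that of Bobkov and Götze (2024), who add a truncation to compare $W_1$ with its max-sliced version. Their estimate corresponds to $p=\infty$, $s=1$, $r=2$ in the notation below. The particular Lipschitz cutoff we use is taken from Mohammadi (2026). The passage from $W_1$ to higher orders by interpolation is standard, and Letrouit and Mérigot (2026) obtain such bounds for the energy distance, which is the case $p=2$.

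### 1.1 Contributions and Scope

*(i) One proof of the full comparison.* Theorem 3 contains the comparison results of Mohammadi (2026), with the same parameter ranges and the same dependence on the support radius. The simplification is a single inequality, (3), with a tail term and a free exponent $r$. Both equivalence theorems, both bounded-support moduli, and the imported moment bound follow from it.

*(ii) Sharper conclusions.* The constant in the global bound is optimal. For $p>2$ and $d\ge2$, the bounded-support exponent improves from $1/(a+d)$ to $1/(a+d/2)$, where $a=s-d/p$. Proposition 5 shows that this is optimal.

*(iii) The accompanying structure.* We also give short proofs of the finiteness window, completeness, and duality. The last two are not used in Theorem 3. The duality proof follows the original idea and is only a condensed account.

**Organization.** Section 2 introduces the distance and evaluates it on Dirac pairs. Section 3 states the comparison theorem and its sharpness. Section 4 covers completeness and duality. All proofs are in Appendix A, where Sections A.1 and A.2 form the entire proof of the main theorem.

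## 2. Definition and Basic Properties

Let $d\ge1$, $1\le p<\infty$, and $s>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$, and $B_K$ for the closed ball of radius $K$ about the origin. The Fourier transform is $\widehat\mu(u)=\int e^{i\langle u,x\rangle}\,d\mu(x)$, and likewise for functions. For probability measures $\mu,\nu$, set

$$
\mathrm T_{s,p}(\mu,\nu)=\Big\|\frac{\widehat\mu-\widehat\nu}{|u|^s}\Big\|_p,\qquad a=s-\frac dp,\qquad \kappa=\mathrm T_{s,p}(\delta_0,\delta_{e_1}).
$$

For $\ell\ge1$, the distance $W_\ell(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^\ell)^{1/\ell}$ over couplings $X\sim\mu$, $Y\sim\nu$. Let $\mathcal P_\ell$ be the probability measures with finite $\ell$-th moment, and let $\mathcal M_{\gamma,S}$ be those with $\int|x|^\gamma\,d\mu\le S$.

The only transport result we use is Kantorovich–Rubinstein duality (Villani, 2009, Chapter 6). For $\mu,\nu\in\mathcal P_1$, it states that

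$$
W_1(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f\text{ is 1-Lipschitz},\ f(0)=0\Big\}.\tag{1}
$$

**Proposition 1 (Dirac Pairs and the Finiteness Window).** *For $x\ne y$,*

$$
\mathrm T_{s,p}(\delta_x,\delta_y)=\kappa\,|x-y|^a.\tag{2}
$$

*If $0<a<1$, then*

$$
0<\kappa\le C(d,p,s):=\Big[|\mathbb S^{d-1}|\Big(\frac1{d+p-ps}+\frac{2^p}{ps-d}\Big)\Big]^{1/p}.
$$

*The defining integral diverges at the origin if $a\ge1$, and at infinity if $a\le0$.*

The number $C(d,p,s)$ is the constant in the global bound of Mohammadi (2026).

## 3. Comparison with Wasserstein Distances

Throughout this section, $0<a<1$. The reverse bounds are indexed by an auxiliary exponent.

**Definition 2 (Admissible Exponents).** Let $w(u)=|u|^{s-1}e^{-|u|^2/2}$. For $1\le r\le\min\{p,2\}$, put

$$
\beta_r=a+\frac dr,\qquad \frac1m=\frac1r-\frac1p,\qquad A_r=2\sqrt d+\|w\|_m .
$$

We call $r$ *admissible* if $A_r<\infty$.

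For $r<p$, polar coordinates show that admissibility means $\beta_r>1$. For $r=p$, it means $s\ge1$. Thus $r=1$ is always admissible, and $r=\min\{p,2\}$ is admissible whenever $d\ge2$.

**Theorem 3 (Comparison Theorem).** *Let $d\ge1$, $1\le p<\infty$, and $d/p<s<1+d/p$. Let $r$ be admissible. For $\mu,\nu\in\mathcal P_1$, abbreviate $\mathrm T=\mathrm T_{s,p}(\mu,\nu)$ and $W_\ell=W_\ell(\mu,\nu)$.*

*(i) Global control. We have*

$$
\mathrm T\le\kappa\,W_1^{\,a}\le\kappa\,W_p^{\,a},
$$

*with equality for every Dirac pair. Neither the exponent nor the constant can be improved.*

*(ii) No global converse. For every $t>0$, the distance $W_p$ is unbounded over pairs in $\mathcal P_p$ with $\mathrm T\le t$.*

*(iii) Reverse control. For every $K>0$,*

$$
W_1\le\int_{|x|>K}|x|\,d(\mu+\nu)+A_r\big(K^{d/r}\,\mathrm T\big)^{1/\beta_r}.\tag{3}
$$

*(iv) Model classes. If $\mu,\nu$ are supported in $B_K$ and $\ell\ge1$, then*

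$$
W_\ell\le(2K)^{1-1/\ell}\Big[A_r\big(K^{d/r}\,\mathrm T\big)^{1/\beta_r}\Big]^{1/\ell}.\tag{4}
$$

*If $\mu,\nu\in\mathcal M_{\gamma,S}$ and $1\le\ell<\gamma$, then*

$$
W_\ell\le(2S^{1/\gamma})^{1-\theta}\big[(2S+A_r)\,\mathrm T^{\rho}\big]^{\theta},\qquad
\rho=\frac{\gamma-1}{\gamma\beta_r-a},\quad \theta=\frac{\gamma-\ell}{\ell(\gamma-1)}.\tag{5}
$$

*In particular, $\mathrm T_{s,p}$ and $W_p$ induce the same topology on the measures supported in $B_K$, and on $\mathcal M_{\gamma,S}$ for every $\gamma>p$.*

**Remark 4 (Recovering the Original Statements).** The table locates each comparison result of Mohammadi (2026). Here $q$ is the exponent conjugate to $p$.

| Original result | Case of Theorem 3 |
|---|---|
| Global Hölder bound with constant $C(d,p,s)$, and sharpness | (i), since $\kappa\le C(d,p,s)$ |
| Failure of every global converse | (ii) |
| Both topological equivalence theorems | (iv) |
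| Bounded-support modulus with exponent $1/(s+d/q)$ | (4) with $r=1$, since $\beta_1=s+d/q$ |
| Modulus with exponent $1/s$ for $p\le2$ and $s\ge1$ | (4) with $r=p$, since $\beta_p=s$ |
| Imported moduli at $p=2$ | (4) and (5) with $r=1$ |

The imported moduli have $a+d+1$ in place of $\beta_1=a+d$. Our exponents are larger, and $\mathrm T$ is bounded on each class by (i), so our bounds imply them.

### 3.1 Sharpness of the Reverse Modulus

The best exponent in (4) comes from the largest admissible $r$. The next proposition gives the matching obstruction.

**Proposition 5 (Optimal Exponent on Bounded Support).** *Let $K>0$ and $\beta_*=a+d/\min\{p,2\}$. Suppose $W_1\le C\,\mathrm T_{s,p}^{\,\vartheta}$ for all pairs supported in $B_K$, where $C<\infty$ and $\vartheta>0$. Then $\vartheta\le1/\beta_*$.*

By (4), the exponent $1/\beta_*$ is attained whenever $\min\{p,2\}$ is admissible. This covers the whole finiteness window when $d\ge2$.

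## 4. Completeness and Dual Representation

The following two statements of Mohammadi (2026) are independent of Theorem 3. Write $J\mu=(\widehat\mu-1)/|u|^s$, so that $\mathrm T_{s,p}(\mu,\nu)=\|J\mu-J\nu\|_p$. This formula also defines the distance at $p=\infty$.

**Proposition 6 (Closed Image and Completeness).** *Let $1\le p\le\infty$, $s>0$, and $s\ge d/p$. The set of functions $J\mu$ that lie in $L^p$, with $\mu$ a probability measure, is closed in $L^p$. Hence these measures form a complete space under $\mathrm T_{s,p}$.*

**Proposition 7 (Duality).** *Let $s>0$ and $1\le p<\infty$, with conjugate exponent $q$. Let $E$ be the completion of the Schwartz space under the norm $\||u|^s\widehat\phi\|_q$. Let $\sigma$ be a finite signed measure of mass zero such that $F(u)=\widehat\sigma(-u)/|u|^s$ lies in $L^p$. Then $\phi\mapsto\int\phi\,d\sigma$ extends uniquely to a bounded functional on $E$, of norm $(2\pi)^{-d}\|F\|_p$. The norm is attained if $p>1$, and need not be attained if $p=1$.*

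## 5. Further Directions

We do not claim that the exponent $\rho$ in (5) is optimal. The proof smooths at one scale throughout $B_{2K}$, although a moment bound leaves little mass far from the origin. A scale depending on position may give a better exponent. We also leave aside the endpoint behavior in dimension one when $\min\{p,2\}$ is not admissible.

## 6. Conclusion

The comparison between $\mathrm T_{s,p}$ and Wasserstein distances rests on the Dirac identity (2) and the inequality (3). Averaging the first over a coupling gives the global bound with its best constant. The second gives all the reverse moduli. Topological equivalence then follows from Hölder bounds in both directions.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We have $\mathrm T_{s,p}(\delta_x,\delta_y)^p=\int|e^{i\langle u,x-y\rangle}-1|^p\,|u|^{-ps}\,du$. Rotating and dilating $u$ gives (2). Clearly $\kappa>0$. If $0<a<1$, bounding $|e^{iu_1}-1|$ by $|u|$ on $B_1$ and by $2$ elsewhere gives $\kappa\le C(d,p,s)$.

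For the divergence statements, use polar coordinates:

$$
\kappa^p=\int_{\mathbb S^{d-1}}\int_0^\infty\frac{|e^{it\omega_1}-1|^p}{t^{1+ap}}\,dt\,d\omega .
$$

When $\omega_1\ne0$, the numerator is asymptotic to $|\omega_1t|^p$ at $0$, and is periodic with positive mean. The inner integral therefore diverges at $0$ if $a\ge1$, and at infinity if $a\le0$. ∎

### A.2 Proof of Theorem 3

**(i)** Let $(X,Y)$ be a coupling of $\mu$ and $\nu$. Minkowski's integral inequality, (2), and Jensen's inequality give

$$
\mathrm T=\Big\|\mathbb E\,\frac{e^{i\langle u,X\rangle}-e^{i\langle u,Y\rangle}}{|u|^s}\Big\|_p
\le\mathbb E\,\mathrm T_{s,p}(\delta_X,\delta_Y)=\kappa\,\mathbb E|X-Y|^a\le\kappa\,(\mathbb E|X-Y|)^a .
$$

Take the infimum over couplings and use $W_1\le W_p$. By (2), Dirac pairs give equality at every distance. This excludes any other exponent and any smaller constant.

**(ii)** For large $\lambda$, put $\eta=t/(\kappa\lambda^a)\le1$, $\mu=(1-\eta)\delta_0+\eta\,\delta_{\lambda e_1}$, and $\nu=\delta_0$. Then $\mathrm T=\eta\kappa\lambda^a=t$, whereas $W_p\ge W_1=\eta\lambda=(t/\kappa)\lambda^{1-a}\to\infty$.

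**(iii)** Write $\sigma=\mu-\nu$ and $\beta=\beta_r$. Let $f$ be 1-Lipschitz with $f(0)=0$.

*Step 1. Cut off and smooth.* For $\varepsilon>0$ and a standard Gaussian vector $Z$, set

$$
c(x)=(2K-|x|)_+,\qquad g=\max\{-c,\min\{f,c\}\},\qquad g_\varepsilon(x)=\mathbb E\,g(x+\varepsilon Z).
$$

The function $g$ is 1-Lipschitz, vanishes outside $B_{2K}$, and lies between $0$ and $f$. It equals $f$ on $B_K$, where $|f|\le K\le c$. Since $|f(x)|\le|x|$ and $\mathbb E|Z|\le\sqrt d$,

$$
|f(x)-g_\varepsilon(x)|\le|x|\,\mathbf 1_{\{|x|>K\}}+\sqrt d\,\varepsilon.\tag{A.1}
$$

*Step 2. Bound the transform of the gradient.* Put $G=(2\pi)^{-d}|u|\,|\widehat g|=(2\pi)^{-d}|\widehat{\nabla g}|$. The weak gradient satisfies $|\nabla g|\le\mathbf 1_{B_{2K}}$ almost everywhere, and $|B_{2K}|\le(4K)^d\le(2\pi K)^d$. Hence $\|G\|_\infty\le K^d$, and Plancherel's identity gives $\|G\|_2^2\le K^d$. The exponent $r'$ conjugate to $r$ lies in $[2,\infty]$, so

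$$
\|G\|_{r'}\le\|G\|_\infty^{1-2/r'}\,\|G\|_2^{2/r'}\le K^{d/r}.
$$

*Step 3. Apply Hölder's inequality.* The transform $\widehat{g_\varepsilon}=\widehat g\,e^{-\varepsilon^2|u|^2/2}$ is integrable, and $|\widehat\sigma|$ is even. Fourier inversion and Fubini's theorem give the first inequality below. The second is Hölder's inequality with $\frac1p+\frac1{r'}+\frac1m=1$, together with $s+\frac dm=\beta$:

$$
\Big|\int g_\varepsilon\,d\sigma\Big|
\le\int\frac{|\widehat\sigma(u)|}{|u|^s}\cdot G(u)\cdot\varepsilon^{1-s}w(\varepsilon u)\,du
\le\mathrm T\cdot K^{d/r}\cdot\varepsilon^{1-\beta}\|w\|_m.\tag{A.2}
$$

By (1), (A.1), and (A.2),

$$
W_1\le\int_{|x|>K}|x|\,d(\mu+\nu)+2\sqrt d\,\varepsilon+\|w\|_m\,\varepsilon^{1-\beta}K^{d/r}\,\mathrm T .
$$

Choose $\varepsilon=(K^{d/r}\mathrm T)^{1/\beta}$, or let $\varepsilon\downarrow0$ if $\mathrm T=0$. This proves (3).

**(iv)** First let $\ell=1$. For measures supported in $B_K$, the tail term in (3) vanishes, which gives (4). On $\mathcal M_{\gamma,S}$, the tail term is at most $2SK^{1-\gamma}$. Since $d/r=\beta-a$, the choice $K=\mathrm T^{-1/(\gamma\beta-a)}$ yields

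$$
K^{1-\gamma}=(K^{d/r}\mathrm T)^{1/\beta}=\mathrm T^\rho,
$$

which gives (5). If $\mathrm T=0$, let $K\to\infty$ instead.

For general $\ell$, Hölder's inequality gives, under every coupling,

$$
\|X-Y\|_{L^\ell}\le\|X-Y\|_{L^1}^{\theta}\,\|X-Y\|_{L^\gamma}^{1-\theta}.
$$

On $\mathcal M_{\gamma,S}$, the last norm is at most $2S^{1/\gamma}$. For measures supported in $B_K$, take $\gamma=\infty$ and $\theta=1/\ell$, and the last norm is at most $2K$. Taking the infimum over couplings proves (4) and (5). These bounds with $r=1$ and $\ell=p$, together with (i), give the equivalence of topologies. ∎

### A.3 Proof of Proposition 5

Dilation by $\lambda$ multiplies $W_1$ by $\lambda$ and $\mathrm T$ by $\lambda^a$, so the value of $K$ is irrelevant. It suffices to find, for all large integers $N$, pairs in a fixed ball with $W_1\ge1/(2N)$ and $\mathrm T=O(N^{-\beta_*})$.

*The case $p\le2$.* Here $\beta_*=s$. Fix an even probability density $\chi\in C_c^\infty(\mathbb R^d)$, and let $\mu,\nu$ have densities $(1\pm\sin Nx_1)\chi(x)$. Testing against $N^{-1}\sin Nx_1$ gives

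$$
W_1\ge\frac{1-\widehat\chi(2Ne_1)}N\ge\frac1{2N}
$$

for large $N$. For $\sigma=\mu-\nu$, we have $i\widehat\sigma(u)=\widehat\chi(u+Ne_1)-\widehat\chi(u-Ne_1)$.

The region $|u|>N/2$ contributes at most $2(N/2)^{-s}\|\widehat\chi\|_p$ to $\mathrm T$. On $|u|\le N/2$, the identity $\widehat\sigma(0)=0$ and the rapid decay of $\nabla\widehat\chi$ give $|\widehat\sigma(u)|\le C'N^{-s-1}|u|$. The $L^p$ norm of $|u|^{1-s}$ on that ball is $O(N^{1-a})$. Hence $\mathrm T=O(N^{-s})$.

*The case $p\ge2$.* We adapt the familiar comparison of the empirical rates $n^{-1/d}$ and $n^{-1/2}$ (Vayer and Gribonval, 2023; Bobkov and Götze, 2024). Attach independent uniform signs $\xi_z$ to the points $z\in\{1/N,\dots,N/N\}^d$. Let $\mu$ and $\nu$ be uniform on the points $z+\xi_ze_1/(4N)$ and $z-\xi_ze_1/(4N)$, respectively. Their supports are at distance at least $1/(2N)$, so $W_1\ge1/(2N)$. Moreover,

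$$
|\widehat\mu(u)-\widehat\nu(u)|=\big|e^{iu_1/(2N)}-1\big|\cdot N^{-d}\Big|\sum_z\xi_ze^{i\langle u,z\rangle}\Big| .
$$

Khintchine's inequality states that $\mathbb E|\sum_z\xi_zc_z|^p\le C_p(\sum_z|c_z|^2)^{p/2}$ for complex $c_z$. Together with Tonelli's theorem and (2), it gives

$$
\mathbb E\,\mathrm T^p\le C_p\,N^{-dp/2}\,\kappa^p(2N)^{-ap}.
$$

Some choice of signs therefore has $\mathrm T=O(N^{-a-d/2})$. ∎

### A.4 Proof of Proposition 6

Suppose $J\mu_n\to F$ in $L^p$. We use the averaging argument from Lévy's continuity theorem. Let $Q_\delta=[-\delta,\delta]^d$. The mean of $e^{i\langle u,x\rangle}$ over $u\in Q_\delta$ is $\prod_j\sin(\delta x_j)/(\delta x_j)$. This is always at most $1$, and is at most $1/2$ when $x\notin Q_{2/\delta}$. Fubini's theorem and Hölder's inequality give

$$
\mu_n(\mathbb R^d\setminus Q_{2/\delta})\le\frac2{|Q_\delta|}\int_{Q_\delta}|1-\widehat{\mu_n}|\,du\le C_{d,s}\,\delta^{\,s-d/p}\,\|J\mu_n\|_{L^p(Q_\delta)} .
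$$

The right side tends to $0$ with $\delta$, uniformly in $n$. If $s>d/p$, this holds because the norms are bounded. If $s=d/p$, then $p<\infty$, and it holds because $L^p$-convergence makes $|J\mu_n|^p$ uniformly integrable.

The sequence is thus tight. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\nu$. Along it, $J\mu_n\to J\nu$ pointwise off the origin, so $F=J\nu$ almost everywhere. Finally, $J$ is injective because characteristic functions are continuous and determine the measure. The space is therefore isometric to a closed subset of $L^p$, and is complete. ∎

### A.5 Proof of Proposition 7

The map $\phi\mapsto h=|u|^s\widehat\phi$ is an isometry from the Schwartz space into $L^q$. Its range contains $C_c^\infty(\mathbb R^d\setminus\{0\})$ and lies in $C_0(\mathbb R^d\setminus\{0\})$. It therefore identifies $E$ with $L^q$ if $q<\infty$, and with $C_0(\mathbb R^d\setminus\{0\})$ if $q=\infty$. By Fourier inversion,

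$$
\int\phi\,d\sigma=(2\pi)^{-d}\int Fh\,du .
$$

Hölder's inequality gives the extension and the upper bound on its norm. We may assume $F\ne0$. For $p>1$, equality holds at $h=|F|^{p-2}\overline F/\|F\|_p^{p-1}$, read as $0$ where $F=0$.

For $p=1$, the norm of a finite measure as a functional on $C_0$ is its total variation, by the Riesz representation theorem. For the measure $F\,du$, this is $\|F\|_1$. If $\sigma=\delta_{e_1}-\delta_0$, then $F\ne0$ almost everywhere. A maximizer would then satisfy $|h|=1$ almost everywhere, which is impossible in $C_0$. ∎
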